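\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\K}{\mathcal{K}}
\newcommand{\pen}{\operatorname{pen}}

\begin{document}

\title{\bf Posterior contraction for hierarchical shrinkage Gaussian processes: an oracle inequality, exact rates and the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expensive computer simulators are often replaced by statistical emulators. The hierarchical shrinkage Gaussian process (HierGP) of \citet{tang} is an emulator that encodes effect sparsity, hierarchy and heredity through a cumulative shrinkage prior. Its posterior is known to be consistent when the response surface has a finite basis expansion, and its rate of contraction was left open. We prove a posterior oracle inequality for the untruncated HierGP under a random design and a bounded basis. It holds in the integrated $L^2$ norm, for square-integrable surfaces, with a noise variance that is unknown and may be zero. For slabs with a common scale, we deduce matching upper and lower rates over smoothness ellipsoids that respect heredity. We also obtain nearly minimax rates for hereditarily sparse surfaces with polynomially many inputs, where no Gaussian process prior is uniformly consistent. If the shrinkage parameter is held fixed, consistency breaks down at about $n$ inputs. For finite expansions, we strengthen consistency to recovery of the active effects and a Bernstein--von Mises theorem.
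\end{abstract}

\section{Introduction}

A single run of a simulator for a physical system can be so costly that only a small sample of its response surface is ever observed. The rest of the surface must be predicted, most often with a Gaussian process (GP). For a surface of smoothness $\beta$ in $d$ inputs, a well-chosen GP posterior contracts at the rate $n^{-\beta/(2\beta+d)}$ \citep{vvz}, which is slow unless $d$ is small. Faster rates require structure. In the analysis of experiments, it is customary to assume that few effects matter, that low-order effects matter most, and that an interaction is accompanied by its parents \citep{hamada}.

\citet{tang} built these principles into the hierarchical shrinkage GP (HierGP), a multi-index version of the cumulative shrinkage prior of \citet{legramanti}. Their Theorems 2 and 3, proved along the lines of \citet{choi}, give posterior consistency when the true surface is a finite sum of basis functions. They obtained a rate and a Bernstein--von Mises (BvM) theorem only for a different, exchangeable prior. They asked for contraction rates for the HierGP itself, and whether these escape the curse of dimensionality under structured sparsity. To our knowledge, both questions have remained open.

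Rates are available for several related priors. These include finite random series and block priors \citep{shen,gao}, sparse linear models \citep{castillo}, and additive GPs with variable selection \citep{yang}. \citet{xie} obtain integrated $L^2$ rates for univariate series priors when the smoothness exceeds $1/2$. \citet{lv} obtain rates for a cumulative prior with a single index in latent space models. Arguments of this kind usually rely on the prior to penalize large models. The HierGP does so only weakly: it can activate $N$ coefficients with probability $\exp(-CN^{1/d}\log N)$, which for $d\ge2$ is too large for the usual sieve of low-dimensional models. Tempering the likelihood removes the need for a sieve \citep[see, e.g.,][]{agapiou}, but changes the posterior.

We answer both questions for the ordinary posterior. Our main result, Theorem~\ref{thm:oracle}, is an oracle inequality. It covers slabs with a common scale, which \citet{tang} use in computation, and slabs with decaying scales, which they use in theory. For common scales, it yields the exact rate over anisotropic, mixed, analytic and low-order interaction classes (Theorem~\ref{thm:exact}). It also shows that the dimension enters only logarithmically once the shrinkage parameter is set to $1/d$ (Theorem~\ref{thm:dim}). In the original setting of finite expansions, Theorem~\ref{thm:finite} gives a nearly parametric rate for every design, and selection consistency and a BvM theorem for space-filling designs.

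The proof shows that the prior rarely produces a surface that is both complex and close to the truth. Excluding large models through their small-ball probabilities is an idea found in \citet{glv} and \citet{rs}. What is particular to the HierGP is that heredity supplies the required bound: the prior cannot favor many high-order effects without favoring many low-order ones, and the data detect those.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:theory} states the general contraction results, and Section~\ref{sec:rates} applies them to classes of response surfaces. Section~\ref{sec:end} lists what remains open. All proofs are in the Appendix.

\section{Model Specification}\label{sec:model}

\subsection{The data}

We observe $\D=\{(x_i,y_i)\}_{i=1}^n$, where $x_i\in[0,1]^d$ and
\[
y_i=f_0(x_i)+\theta_0\xi_i .
\]
The $\xi_i$ are independent standard normal variables, independent of the design. The case $\theta_0=0$ is a deterministic simulator. We write $\mathbb P_0$ and $\E_0$ for probability and expectation under this model. The norm $\|\cdot\|_2$ is that of $L^2([0,1]^d)$ with Lebesgue measure, and
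\[
\|g\|_n^2=\frac1n\sum_{i=1}^n g(x_i)^2,\qquad \langle\xi,g\rangle=\sum_{i=1}^n\xi_i g(x_i).
\]
For $k\in\mathbb N_0^d$, let $|k|_\infty$ be its largest entry. Let $|k|_0$ be its number of nonzero entries, which is the order of the interaction.

\subsection{The HierGP model}

Fix an orthonormal basis $\{\phi_k\}_{k\in\mathbb N_0^d}$ of bounded functions. Let $U_{j,m}$, for $j\ge1$ and $1\le m\le d$, be independent with $1-U_{j,m}\sim \mathrm{Beta}(1,\alpha)$. Thus $U_{j,m}\le u$ with probability $u^\alpha$. Put
\[
w_k=\prod_{m=1}^d\prod_{j=1}^{k_m}U_{j,m}.
\]
Given $w$, each index $k$ enters the \textit{active set} $\A$ independently with probability $w_k$. In particular, the index $0$ is always active. The HierGP prior $\Pi$ is
\begin{equation}\label{eq:prior}
f=\sum_k\lambda_k\phi_k,\qquad \lambda_k=\tau_k\zeta_k\mathbf 1(k\in\A),\qquad \theta^2\sim IG(a_\theta,b_\theta),
\end{equation}
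with likelihood $y_i\sim N(f(x_i),\theta^2)$. The scales $\tau_k>0$ are fixed. The variables $\zeta_k$ and $\theta^2$ are independent of each other and of $(w,\A)$. The $\zeta_k$ have a common density $h$, which is a centered normal or Student density with a fixed scale. These two choices correspond to a point mass and an inverse-gamma prior on the slab variance. The spike is at zero, since a constant positive spike variance would make the infinite series diverge in $L^2$.

We have $\E|\A|=(1+\alpha)^d$, so $f$ is almost surely a finite sum. On the other hand, $\E U_{j,m}^N=\alpha/(\alpha+N)$ gives
\[
\Pi\bigl(\{0,\dots,K\}^d\subset\A\bigr)\ge\Bigl(\frac{\alpha}{\alpha+N}\Bigr)^{dK},\qquad N=(K+1)^d.
\]
This is the weak penalty on model size mentioned in the Introduction.

\section{Contraction results}\label{sec:theory}

\subsection{Finite expansions}

We start in the setting of \citet{tang}, where $d$, the prior, $f_0$ and $\theta_0>0$ are fixed. The following assumptions carry the same labels as theirs.

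\begin{enumerate}[label=(A\arabic*)]
\item \textit{Finite expansion}: $f_0=\sum_k\lambda_k^0\phi_k$, where $S_0=\{0\}\cup\{k:\lambda_k^0\ne0\}$ has finite size $s$.
\item \textit{Smooth slabs}: $h$ is normal, the $\phi_k$ are continuously differentiable, and $\sum_k\tau_k(\|\phi_k\|_\infty+\|\nabla\phi_k\|_\infty)<\infty$.
\item \textit{Random design}: the $x_i$ are independent with a common law $P_0$.
\item \textit{Fixed design}: for some $K_d>0$ and all $n$, every cube in $[0,1]^d$ of volume at least $1/(K_dn)$ contains one of $x_1,\dots,x_n$.
\end{enumerate}

Let $\Phi$ be the $n\times s$ matrix $(\phi_k(x_i))_{i\le n,k\in S_0}$, and let $\hat\lambda$ be the corresponding least-squares estimate.

\begin{theorem}[Contraction, selection and BvM for finite expansions]\label{thm:finite}
Suppose \textup{(A1)} holds.
\begin{enumerate}[label=(\alph*)]
\item There is a constant $M$ such that, for every sequence of design points,
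\[
\Pi\bigl(\|f-f_0\|_n+|\theta-\theta_0|>M(\log n)^{d/2}n^{-1/2}\mid\D\bigr)\to0\quad\text{almost surely}.
\]
Under \textup{(A3)}, for every $P_0$, we also have
\[
\Pi\Bigl(\int\min\{1,(f-f_0)^2\}\,dP_0>M\frac{(\log n)^{d+1}}{n}\Bigm|\D\Bigr)\to0\quad\text{almost surely}.
\]
\item Suppose also that \textup{(A2)} holds, together with either \textup{(A4)}, or \textup{(A3)} with a density bounded away from zero. Then the posterior is almost surely consistent in $\|\cdot\|_2$, and $\Pi(\A=S_0\mid\D)\to1$ in probability. Moreover, the total variation distance between the posterior of $(\lambda,\theta^2)$ and the law
\begin{equation}\label{eq:bvm}
\begin{gathered}
\theta^2\sim IG\Bigl(a_\theta+\frac{n-s}2,\ b_\theta+\frac{|y-\Phi\hat\lambda|^2}2\Bigr),\\
\lambda_{S_0}\mid\theta^2\sim N\bigl(\hat\lambda,\theta^2(\Phi^T\Phi)^{-1}\bigr),\qquad \lambda_k=0\quad(k\notin S_0)
\end{gathered}
\end{equation}
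tends to zero in probability.
\end{enumerate}
\end{theorem}

Part (a) implies consistency for the empirical, Hellinger and $P_0$-neighborhoods of \citet{tang}, and does not need (A2). Part (b) implies $L^1$ consistency without their Assumption (A5), which conditions the prior on a known bound for the derivative. It also gives contraction at the rate $n^{-1/2}$ in the supremum norm.

\subsection{General response surfaces}

We now drop (A1) and allow $f_0$, $\theta_0$, $\alpha$ and $d$ to depend on $n$.

\begin{enumerate}[label=(B\arabic*)]
\item \textit{Bounded basis}: $\|\phi_k\|_\infty\le B$ for all $k$.
\item \textit{Design}: the $x_i$ are independent with a common density that is at least $\underline p>0$.
\item \textit{Noise and shrinkage}: $0\le\theta_0\le\bar\theta$ and $1/(nd)\le\alpha\le\bar\alpha$.
\item \textit{Slab scales}: one of the following holds.
\begin{enumerate}[label=(\roman*)]
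\item \textit{Common scale}: $\tau_k=1$ for all $k$.
\item \textit{Decaying scales}: $d$ is fixed, $\E|\zeta_k|<\infty$, and $\tau_k=\tau(|k|_\infty)$. For some $\gamma>d$ and $C_\tau<\infty$, we have $\tau(j')\le C_\tau\{(1+j)/(1+j')\}^\gamma\tau(j)$ whenever $j'\ge j$.
\end{enumerate}
\end{enumerate}

For fixed $d$, (B1) holds for tensor products of sines or cosines. It holds uniformly in $d$ for the Walsh basis, with $B=1$. It also holds with $B=\sqrt2$ for the real Fourier basis $\cos(2\pi z^Tx)+\sin(2\pi z^Tx)$, where $z_m$ runs through $0,1,-1,2,-2,\dots$ as $k_m$ runs through $\mathbb N_0$. Case (ii) of (B4) includes exponential decay and every summable power decay.

Define
\[
\ell=\log(nd),\qquad \varsigma^2=\theta_0^2+\frac{2b_\theta}{n},\qquad
\Lambda=\begin{cases}\min\{d,\ell\}&\text{in case (i)},\\ \log n&\text{in case (ii)}.\end{cases}
\]
The quantity $\varsigma^2$ is the noise variance plus the nugget induced by the inverse-gamma prior. For a finite set $S\ni0$ and a function $f_*=\sum_{k\in S}\lambda_k^*\phi_k$, put
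\[
\pen(f_*)=\ell\Bigl\{\alpha d+\sum_{k\in S}(1+|k|_0)+\sum_{m=1}^d\max_{k\in S}k_m\Bigr\}+\sum_{k\in S}\log\frac{h(0)}{h(1+|\lambda_k^*|/\tau_k)} .
\]

\begin{theorem}[Oracle inequality for the HierGP]\label{thm:oracle}
Suppose \textup{(B1)--(B4)} hold, and fix $\eta\in(0,1)$. There are constants $M$ and $n_0$ with the following property. For all $n\ge n_0$, all $f_0\in L^2$, all $f_*$ as above, and all $\kappa$ with $\pen(f_*)\le\kappa\le n^{1-\eta}/\ell$,
\begin{multline}\label{eq:oracle}
\E_0\Pi\Bigl(\|f-f_*\|_2+|\theta-\varsigma|>M\varsigma\sqrt{\Lambda\kappa/n}\Bigm|\D\Bigr)\\
\le\frac M{n^2}+\mathbb P_0\Bigl(\|f_0-f_*\|_n^2>\frac{\varsigma^2\kappa}{n}\Bigr).
\end{multline}
In case \textup{(i)}, the right side also bounds $\E_0\Pi(|\A|>M\kappa/\log n\mid\D)$.

The constants depend only on $\eta,B,\underline p,\bar\theta,\bar\alpha,h,a_\theta,b_\theta$ and, in case \textup{(ii)}, on $d$ and $\tau(\cdot)$. In case \textup{(i)} they do not depend on $d$.
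\end{theorem}

If the design density is at most $\bar p$, Markov's inequality bounds the last term of \eqref{eq:oracle} by $\bar pn\|f_0-f_*\|_2^2/(\varsigma^2\kappa)$. Within the stated range of $\kappa$, the posterior therefore contracts around $f_0$ at the rate $\epsilon_n$ given by
\[
\epsilon_n^2=\Lambda\,\inf_{f_*}\Bigl\{\|f_0-f_*\|_2^2+\frac{\varsigma^2\pen(f_*)}{n}\Bigr\}.
\]
The prior uses no knowledge of the best $f_*$ or of the noise level. Neither the prior nor the loss is truncated, and $f_0$ need not be bounded.

\section{Rates for computer code emulation}\label{sec:rates}

Call $S\subset\mathbb N_0^d$ \textit{hereditary} if $k\in S$ and $k'\le k$ coordinatewise imply $k'\in S$. These are the downward closed sets of approximation theory, and \citet{cohen} study least squares over them. A nonempty hereditary set contains the box below each of its elements, so
\begin{equation}\label{eq:lower}
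\sum_m\max_{k\in S}k_m\le|S|,\qquad \max_{k\in S}|k|_0\le\min\{d,\log_2|S|\}.
\end{equation}
Throughout this section, (B1)--(B3) hold and the design density is at most $\bar p$. We say that the posterior \textit{contracts at rate $\epsilon_n$ on $\mathcal F$} if, for every $M_n\to\infty$,
\[
\sup_{f_0\in\mathcal F}\E_0\Pi(\|f-f_0\|_2>M_n\epsilon_n\mid\D)\to0 .
\]

\subsection{A fixed number of inputs}

Let the weights $\omega_k\in[1,\infty]$ be nondecreasing in each coordinate of $k$, and let
\[
\mathcal E=\Bigl\{\sum_k\lambda_k\phi_k:\ \sum_k\omega_k^2\lambda_k^2\le1\Bigr\}.
\]
An infinite weight forces the corresponding coefficient to vanish. We assume that the finite weights can be arranged in an infinite sequence $\omega_{(1)}\le\omega_{(2)}\le\cdots$ with $\omega_{(N)}\ge cN^r$ for some $c,r>0$. Put
\begin{equation}\label{eq:rho}
\rho_n^2=\min_{N\ge1}\Bigl\{\omega_{(N+1)}^{-2}+\frac{N\varsigma^2\log n}{n}\Bigr\}.
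\end{equation}

\begin{theorem}[Exact rate on hereditary ellipsoids]\label{thm:exact}
Let $d$ and $\alpha$ be fixed. Suppose that either $\theta_0>0$ is fixed, or $r>1/2$ and $\theta_0\in[0,\bar\theta]$ varies arbitrarily with $n$.
\begin{enumerate}[label=(\alph*)]
\item Under \textup{(B4)(i)}, the posterior contracts at rate $\rho_n$ on $\mathcal E$.
\item Under \textup{(B4)(i)}, there are $c'>0$ and $f_0=f_{0,n}\in\mathcal E$ such that
\[
\E_0\Pi(\|f-f_0\|_2\le c'\rho_n\mid\D)\to0.
\]
\item Suppose \textup{(B4)(ii)} holds with $\tau(j)=(1+j)^{-\gamma}$. If $h$ is a Student density, the posterior contracts at rate $\rho_n\sqrt{\log n}$ on $\mathcal E$. The same holds for normal $h$ if $\omega_k=(1+|k|_\infty)^\beta$ with $\beta\ge\gamma-d/2$.
\end{enumerate}
\end{theorem}

Counting the indices with $\omega_k\le x$ gives the following rates. In the first row, $1/r=\sum_m1/\beta_m$. In the second, $\omega_k=\infty$ when $|k|_0>q$, where $1\le q\le d$.

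\begin{center}
\begin{tabular}{lll}
\hline
Class & $\omega_k$ & Order of $\rho_n$\\ \hline
Anisotropic Sobolev & $\max_m(1+k_m)^{\beta_m}$ & $(\varsigma^2\log n/n)^{r/(2r+1)}$\\
Interactions of order $\le q$ & $(1+|k|_\infty)^\beta$ & $(\varsigma^2\log n/n)^{\beta/(2\beta+q)}$\\
Mixed smoothness & $\prod_m(1+k_m)^\beta$ & $(\varsigma^2(\log n)^d/n)^{\beta/(2\beta+1)}$\\
Analytic & $\exp(\beta\sum_mk_m)$ & $(\varsigma^2(\log n)^{d+1}/n)^{1/2}$\\ \hline
\end{tabular}
\end{center}

For fixed $\theta_0>0$, the standard minimax lower bound from Assouad's lemma \citep{tsybakov} is of the order of \eqref{eq:rho} with the factor $\log n$ removed. The HierGP thus adapts to all of these classes at once, at every positive smoothness, and its exact price is to replace $n$ by $n/\log n$. Block priors avoid this price on Sobolev balls \citep{gao}, and part (b) shows that the HierGP with a common scale does not.

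For a deterministic simulator, $\varsigma^2=2b_\theta/n$. If $\omega_{(N)}\asymp N^r$ with $r>1/2$, the exact rate then improves to $(\log n/n^2)^{r/(2r+1)}$.

\subsection{A growing number of inputs}

For $r>0$, let $\mathcal H_d^r$ consist of the functions $f_0$ with $\|f_0\|_2\le1$ that have the following property. For every integer $N\ge1$, some hereditary set $S$ with $1\le|S|\le N$ satisfies $\sum_{k\notin S}(\lambda_k^0)^2\le N^{-2r}$. This class expresses sparsity and heredity without restricting which inputs are active, how many are active, or the order of their interactions.

\begin{theorem}[Dependence on the dimension]\label{thm:dim}
Suppose \textup{(B4)(i)} holds, $\theta_0>0$ is fixed, and $d=d_n$.
\begin{enumerate}[label=(\alph*)]
\item If $\log d\le n^{o(1)}$ and $\alpha d\le n^{1-\eta}$ for some $\eta>0$, then for every $r>0$ the posterior contracts on $\mathcal H_d^r$ at the rate
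\[
\log(nd)\Bigl\{\sqrt{\log n}\;n^{-r/(2r+1)}+\sqrt{\alpha d/n}\Bigr\}.
\]
\item If $\alpha$ is fixed and $d/(n\log n)\to\infty$, then
\[
\sup_{\|f_0\|_2\le1}\E_0\Pi(\|f\|_2^2\le d\mid\D)\to0 .
\]
\item Fix $p\ge0$. For each design, take at most $n^p$ GP priors with paths in $L^2$, each with its own mean, kernel and fixed noise variance. Let $\Pi'(\cdot\mid\D)$ be any mixture of their posteriors, with weights that may depend on the data. If $\binom dq\ge2(n+1)n^p$, then some $f_0\in\mathcal H_d^r$ satisfies
\[
\E_0\Pi'(\|f-f_0\|_2\ge2^{-qr-1}\mid\D)\ge1/6 .
\]
\end{enumerate}
\end{theorem}

The class $\mathcal H_d^r$ contains a univariate Sobolev ellipsoid of smoothness $r$, so no method can improve on $n^{-r/(2r+1)}$. Suppose that $d\asymp n^b$ for some $b>0$. With $\alpha=1/d$, the HierGP attains this rate up to a factor $(\log n)^{3/2}$. In part (c), $q$ can then be held constant, so no GP is even uniformly consistent. This remains true if its hyperparameters are tuned over a grid of polynomial size.

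Parts (a) and (b) also show when $\alpha$ must be scaled. A fixed $\alpha$ gives uniform consistency for $d\le n^{1-\eta}$, and gives inconsistency at every surface in the unit ball for $d\gg n\log n$.

Part (c) is an elementary width argument in the manner of \citet{barron}. \citet{giordano} use the linearity of the GP posterior mean for a related lower bound.

\section{Conclusion}\label{sec:end}

The HierGP satisfies a posterior oracle inequality even though its prior penalizes model size only weakly. With a common slab scale, this determines its rate in fixed dimension and shows that it can avoid a curse of dimensionality from which GPs suffer.

Several questions remain. We do not know whether the factor $\Lambda$ is necessary for decaying scales or for growing $d$. Theorem~\ref{thm:oracle} uses the design only through Lemma~\ref{lem:re}, and we have not verified the conclusion of that lemma for deterministic designs. Unbounded bases are covered only by Theorem~\ref{thm:finite}. Finally, Theorem~\ref{thm:dim}(c) does not address GPs with $d$ freely tuned length scales.

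\begin{thebibliography}{99}\small

\bibitem[Agapiou et~al.(2026)]{agapiou} Agapiou, S., Castillo, I., and Egels, P. (2026). Leveraging tails for adaptation. arXiv:2606.20480.

\bibitem[Barron(1993)]{barron} Barron, A.~R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. \textit{IEEE Transactions on Information Theory}, 39:930--945.

\bibitem[Boucheron et~al.(2005)]{bbl} Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. \textit{ESAIM: Probability and Statistics}, 9:323--375.

\bibitem[Bourgain(2014)]{bourgain} Bourgain, J. (2014). An improved estimate in the restricted isometry problem. In \textit{Geometric Aspects of Functional Analysis}. Springer.

\bibitem[Castillo et~al.(2015)]{castillo} Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015). Bayesian linear regression with sparse priors. \textit{The Annals of Statistics}, 43:1986--2018.

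\bibitem[Choi and Schervish(2007)]{choi} Choi, T. and Schervish, M.~J. (2007). On posterior consistency in nonparametric regression problems. \textit{Journal of Multivariate Analysis}, 98:1969--1987.

\bibitem[Cohen et~al.(2016)]{cohen} Cohen, A., Migliorati, G., and Nobile, F. (2016). Discrete least-squares approximations over optimized downward closed polynomial spaces in arbitrary dimension. arXiv:1610.07315.

\bibitem[Gao and Zhou(2016)]{gao} Gao, C. and Zhou, H.~H. (2016). Rate exact Bayesian adaptation with modified block priors. \textit{The Annals of Statistics}, 44:318--345.

\bibitem[Ghosal et~al.(2008)]{glv} Ghosal, S., Lember, J., and van der Vaart, A. (2008). Nonparametric Bayesian model selection and averaging. \textit{Electronic Journal of Statistics}, 2:63--89.

\bibitem[Ghosal and van der Vaart(2007)]{gv} Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for noniid observations. \textit{The Annals of Statistics}, 35:192--223.

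\bibitem[Giordano et~al.(2022)]{giordano} Giordano, M., Ray, K., and Schmidt-Hieber, J. (2022). On the inability of Gaussian process regression to optimally learn compositional functions. \textit{Advances in Neural Information Processing Systems}, 35.

\bibitem[Hamada and Wu(1992)]{hamada} Hamada, M. and Wu, C.~F.~J. (1992). Analysis of designed experiments with complex aliasing. \textit{Journal of Quality Technology}, 24:130--137.

\bibitem[Haviv and Regev(2017)]{haviv} Haviv, I. and Regev, O. (2017). The restricted isometry property of subsampled Fourier matrices. In \textit{Geometric Aspects of Functional Analysis}. Springer.

\bibitem[Legramanti et~al.(2020)]{legramanti} Legramanti, S., Durante, D., and Dunson, D.~B. (2020). Bayesian cumulative shrinkage for infinite factorizations. \textit{Biometrika}, 107:745--752.

\bibitem[Lv et~al.(2025)]{lv} Lv, B., Tang, Y., and Zhang, S. (2025). A cumulative ordered spike-and-slab prior for adaptive dimension selection in joint latent space models. arXiv:2509.18580.

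\bibitem[Rauhut and Ward(2016)]{rauhut} Rauhut, H. and Ward, R. (2016). Interpolation via weighted $\ell_1$ minimization. \textit{Applied and Computational Harmonic Analysis}, 40:321--351.

\bibitem[Rousseau and Szab\'o(2017)]{rs} Rousseau, J. and Szab\'o, B. (2017). Asymptotic behaviour of the empirical Bayes posteriors associated to maximum marginal likelihood estimator. \textit{The Annals of Statistics}, 45:833--865.

\bibitem[Rudelson and Vershynin(2008)]{rv} Rudelson, M. and Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. \textit{Communications on Pure and Applied Mathematics}, 61:1025--1045.

\bibitem[Shen and Ghosal(2015)]{shen} Shen, W. and Ghosal, S. (2015). Adaptive Bayesian procedures using random series priors. \textit{Scandinavian Journal of Statistics}, 42:1194--1213.

\bibitem[Tang et~al.(2023)]{tang} Tang, T., Mak, S., and Dunson, D. (2023). Hierarchical shrinkage Gaussian processes: Applications to computer code emulation and dynamical system recovery. arXiv:2302.00755.

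\bibitem[Tsybakov(2009)]{tsybakov} Tsybakov, A.~B. (2009). \textit{Introduction to Nonparametric Estimation}. Springer.

\bibitem[van der Vaart and van Zanten(2008)]{vvz} van der Vaart, A.~W. and van Zanten, J.~H. (2008). Rates of contraction of posterior distributions based on Gaussian process priors. \textit{The Annals of Statistics}, 36:1435--1463.

\bibitem[Xie et~al.(2017)]{xie} Xie, F., Jin, W., and Xu, Y. (2017). A theoretical framework for Bayesian nonparametric regression. arXiv:1712.05731.

\bibitem[Yang and Tokdar(2015)]{yang} Yang, Y. and Tokdar, S.~T. (2015). Minimax-optimal nonparametric regression in high dimensions. \textit{The Annals of Statistics}, 43:652--674.

\end{thebibliography}

\appendix
\section{Technical Proofs}

The positive constants $c$ and $C$ may change from line to line. They depend only on quantities held fixed in the statement being proved, and $n$ is taken large in terms of the same quantities. We write $P_n$ for the empirical measure of the design, and put
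\[
W_m=\sum_{j\ge1}\prod_{i\le j}U_{i,m},\qquad N(w)=\sum_kw_k=\prod_{m=1}^d(1+W_m).
\]
Then $\E W_m=\alpha$. Summing $\E w_k$ over the indices with $|k|_\infty>R$ gives
\begin{equation}\label{eq:tail}
\Pi\bigl(\A\not\subset\{0,\dots,R\}^d\bigr)\le d(1+\alpha)^d\Bigl(\frac{\alpha}{1+\alpha}\Bigr)^R .
\end{equation}

\subsection{Preliminary lemmas}

Let $Q(f)=2b_\theta+\sum_i\{y_i-f(x_i)\}^2$. Integrating out $\theta^2$ shows that the posterior of $(w,\A,\lambda)$ has a density with respect to its prior that is proportional to
\[
L(f)=\{Q(f_0)/Q(f)\}^{n/2+a_\theta}.
\]
Given $f$ and the data, $Q(f)/\theta^2\sim\chi^2_{n+2a_\theta}$. We will use the identity
\begin{equation}\label{eq:Q}
Q(f)-Q(f_0)=n\|f-f_0\|_n^2-2\theta_0\langle\xi,f-f_0\rangle .
\end{equation}
The first lemma replaces the fact that a likelihood ratio has mean one. It is what allows $\theta_0=0$.

\begin{lemma}\label{lem:super}
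Let $Z$ be a rotation-invariant random vector in $\mathbb R^\nu$, where $\nu\ge3$. For all $g\in\mathbb R^\nu$ and $b>0$,
\[
\E\Bigl(\frac{b+|Z|^2}{b+|Z-g|^2}\Bigr)^{\nu/2-1}\le1 .
\]
\end{lemma}

\begin{proof}
The Laplacian of $F(z)=(b+|z|^2)^{1-\nu/2}$ is $-\nu(\nu-2)b(b+|z|^2)^{-1-\nu/2}$, so $F$ is superharmonic. For an independent uniform rotation $O$, it follows that $\E\{F(Z-Og)\mid Z\}\le F(Z)$. By invariance, $F(Z-Og)/F(Z)$ has the same law as $F(Z-g)/F(Z)$.
\end{proof}

Part (a) of the next lemma is a version of the principle that sets of very small prior mass have small posterior mass \citep{gv}.

\begin{lemma}\label{lem:red}
Fix the design. Suppose that $\theta_0\le\bar\theta$, that $\log n\le\kappa\le n^{1-\eta}$, and that
\[
n\|f_0-f_*\|_n^2\le\varsigma^2\kappa,\qquad \Pi(\|f-f_*\|_\infty\le n^{-2})\ge e^{-C_0\kappa}.
\]
There are constants $C_1,C_2$ and an event $\Omega$ of probability at least $1-Cn^{-2}$ for which the following hold.
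\begin{enumerate}[label=(\alph*)]
\item If $F$ is a set of values of $(w,\A,\lambda)$ that does not depend on $\xi$, then $\E_0\{\mathbf 1_\Omega\Pi(F\mid\D)\}\le e^{C_1\kappa}\Pi(F)$.
\item On $\Omega$, the set $G=\{f:Q(f)\le Q(f_0)+C_2\varsigma^2\kappa\}$ has posterior probability at least $1-n^{-2}$. Every $f\in G$ satisfies
\begin{equation}\label{eq:basic}
\|f-f_*\|_n\le C,\qquad n\|f-f_*\|_n^2\le4\theta_0\langle\xi,f-f_*\rangle+C\varsigma^2\kappa .
\end{equation}
\item On $\Omega$, suppose that $f\in G$ and $\theta_0|\langle\xi,f-f_*\rangle|\le\varsigma^2\Gamma$, where $\kappa\le\Gamma\le n^{1-\eta/2}$. Then $\Pi(|\theta-\varsigma|>C\varsigma\sqrt{\Gamma/n}\mid f,\D)\le Cn^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that $\bigl||\xi|^2-n\bigr|\le6\sqrt{n\log n}$ and $|\langle\xi,f_0-f_*\rangle|\le2\varsigma\kappa$. Chi-square and normal tail bounds give the stated probability. On $\Omega$,
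\begin{equation}\label{eq:Q0}
Q(f_0)=n\varsigma^2\bigl\{1+O(\sqrt{\log n/n})\bigr\}.
\end{equation}
Suppose $\|f-f_*\|_\infty\le n^{-2}$. Since $\theta_0\le\varsigma$ and $\varsigma^2\ge2b_\theta/n$, \eqref{eq:Q} gives $Q(f)\le Q(f_0)+C\varsigma^2\kappa$, and hence $L(f)\ge e^{-C\kappa}$. Therefore $\int L\,d\Pi\ge e^{-C\kappa}$ on $\Omega$.

(a) On $\Omega$ we have $Q(f_0)/Q(f)\le Cn$, so
\[
L(f)\le(Cn)^{a_\theta+1}\{Q(f_0)/Q(f)\}^{n/2-1}.
\]
Lemma~\ref{lem:super}, with $Z=\theta_0\xi$, gives $\E_0\{\mathbf 1_\Omega L(f)\}\le(Cn)^{a_\theta+1}\le e^{C\kappa}$. Integrate over $F$ and use the lower bound on $\int L\,d\Pi$.

(b) Outside $G$, \eqref{eq:Q0} gives $L(f)\le\{1+C_2\kappa/(2n)\}^{-n/2}\le e^{-C_2\kappa/8}$. The first claim follows for large $C_2$. For $f\in G$ we have $Q(f)\le Cn$, so the triangle inequality gives the first bound in \eqref{eq:basic}. The second follows from \eqref{eq:Q} and $n\|f-f_*\|_n^2\le2n\|f-f_0\|_n^2+2\varsigma^2\kappa$.

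(c) By \eqref{eq:Q}, $Q(f)\ge Q(f_0)-C\varsigma^2\Gamma$. Together with $f\in G$ and \eqref{eq:Q0}, this gives $Q(f)=n\varsigma^2\{1+O(\sqrt{\Gamma/n})\}$. Now apply the chi-square tail bound to $Q(f)/\theta^2$.
\end{proof}

We call a set $F$ as in part (a) \textit{negligible} if $\Pi(F)\le Ce^{-(C_1+2)\kappa}$. Discarding $G^c$ and a bounded number of negligible sets costs at most $Cn^{-2}$ in expected posterior probability.

\subsection{Proof of Theorem \ref{thm:finite}}

\begin{proof}
\textit{Part (a).} Almost surely under the prior, $0<w_k<1$ for $k\ne0$ and $N(w)<\infty$. Hence $\Pi(\A=S_0)>0$, and $\Pi(\|f-f_0\|_\infty\le n^{-2})\ge cn^{-2s}$. Lemma~\ref{lem:red} therefore applies with $f_*=f_0$ and $\kappa=\log n$.

By \eqref{eq:tail}, outside a negligible set $f$ lies in the span $V$ of $\{\phi_k:|k|_\infty\le C\log n\}$. This space contains $f_0$ and has dimension at most $C(\log n)^d$. With probability at least $1-n^{-2}$, the projection of $\xi$ onto $\{(g(x_i))_i:g\in V\}$ has squared norm at most $C(\log n)^d$. In that case
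\[
|\langle\xi,f-f_0\rangle|\le C(\log n)^{d/2}\sqrt n\,\|f-f_0\|_n\qquad(f\in V).
\]
For $f\in V\cap G$, \eqref{eq:basic} now bounds both $n\|f-f_0\|_n^2$ and $|\langle\xi,f-f_0\rangle|$ by $C(\log n)^d$. Lemma~\ref{lem:red}(c) and $|\varsigma-\theta_0|\le C/n$ give the bound for $\theta$. The exceptional posterior probabilities have expectations $O(n^{-2})$, so they tend to zero almost surely.

For the second claim we use the relative deviation inequality \citep[Section 5.1]{bbl}. For a class of sets of VC dimension $v\ge1$, it gives, with probability at least $1-n^{-2}$, that $P_0(I)\le2P_n(I)+Cv\log n/n$ for all $I$ in the class. The sets $\{|g|>t\}$, with $g\in V$ and $t>0$, have VC dimension at most $C\dim V$. Apply the inequality to them and integrate against $2t\,dt$ over $(0,1)$. This gives
\[
\int\min\{1,g^2\}\,dP_0\le2\|g\|_n^2+C(\log n)^{d+1}/n\qquad(g\in V),
\]
which proves the claim.

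\textit{Part (b): consistency in $L^2$.} The Lipschitz constant of $f$ is at most $\sum_k\tau_k\|\nabla\phi_k\|_\infty|\zeta_k|$. By (A2) and Jensen's inequality, this sum has a finite exponential moment. Thus $\{\mathrm{Lip}(f)>C\log n\}$ is negligible for large $C$.

Partition $[0,1]^d$ into cubes of side $\varrho=1/\lceil(\log n)^2\rceil$. Each contains at least $cn\varrho^d$ design points. Under (A4) this follows by packing it with disjoint cubes of volume $1/(K_dn)$. Under (A3) it holds with probability at least $1-n^{-2}$, by Chernoff's bound. Comparing $g$ on each cube with its values at these points gives
\begin{equation}\label{eq:lip}
\|g\|_2^2\le C\|g\|_n^2+2d\varrho^2\,\mathrm{Lip}(g)^2 .
\end{equation}
With part (a), this proves almost sure consistency in $L^2$. On the span of $\{\phi_k\}_{k\in S_0}$ we have $\mathrm{Lip}(g)\le C\|g\|_2$, so \eqref{eq:lip} also gives $\Phi^T\Phi\succeq cnI$.

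\textit{Part (b): the posterior given $\A=S_0$.} Let $\varphi$ be the joint slab density of $\lambda_{S_0}$. It is bounded, continuous and positive. The posterior given $\A=S_0$ has density $\varphi/\bar\varphi$ with respect to the law \eqref{eq:bvm}, where $\bar\varphi$ is the mean of $\varphi$ under that law. Since $\Phi^T\Phi\succeq cnI$, the law \eqref{eq:bvm} concentrates $\lambda_{S_0}$ at $\lambda^0_{S_0}$ in probability. Hence $\bar\varphi\to\varphi(\lambda_{S_0}^0)$, and the total variation distance between the two laws tends to zero, both in probability.

\textit{Part (b): selection.} It remains to show that $\Pi(\A=S_0\mid\D)\to1$. Take $\epsilon>0$ smaller than $\theta_0/4$ and than every nonzero $|\lambda_k^0|$. Then $\|f-f_0\|_2\le\epsilon$ forces $\A\supset S_0$. By consistency, we need only bound the posterior probability of
\[
F_\epsilon=\{\A\supsetneq S_0,\ \|f-f_0\|_2\le\epsilon,\ \|f-f_0\|_n\le\epsilon\}.
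\]
Let $g=\sum_{k\notin S_0}\lambda_k\phi_k$, which we also identify with its vector of values on the design. Let $P$ be the projection onto the orthogonal complement of the columns of $\Phi$. Put $\nu=n-s$ and $R_g=2b_\theta+|P(\theta_0\xi-g)|^2$. Completing the square gives
\[
\int_{\mathbb R^s}Q(f)^{-n/2-a_\theta}\,d\lambda_{S_0}=c_nR_g^{-\nu/2-a_\theta},
\]
where $c_n$ does not depend on $g$. On $F_\epsilon$ we have $0<\|g\|_2\le\epsilon$ almost surely, and $|Pg|=|P(f-f_0)|\le\epsilon\sqrt n$. Consequently
\[
\frac{\Pi(F_\epsilon\mid\D)}{\Pi(\A=S_0\mid\D)}\le\frac{\sup\varphi}{\bar\varphi\,\Pi(\A=S_0)}
\int_{\{0<\|g\|_2\le\epsilon,\ |Pg|\le\epsilon\sqrt n\}}\Bigl(\frac{R_0}{R_g}\Bigr)^{\nu/2+a_\theta}d\Pi .
\]
The event $|P\xi|\ge\sqrt n/2$ has probability tending to one. On it, $R_0/R_g\le4$ throughout the domain of integration. By Lemma~\ref{lem:super} in dimension $\nu$, the expectation of the integral on this event is at most $4^{a_\theta+1}\Pi(0<\|g\|_2\le\epsilon)$. This bound does not depend on $n$ and tends to zero with $\epsilon$. Markov's inequality completes the proof.
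\end{proof}

\subsection{Proof of Theorem \ref{thm:oracle}}

In case (ii) we decrease $\eta$, if necessary, so that $\eta\le1-d/\gamma$. Put
\[
H=n^{1-\eta/2},\qquad \K=\{0,\dots,n\}^d,\qquad \ell_k=(1+|k|_0)\ell .
\]
Then
\begin{equation}\label{eq:kraft}
\sum_{k\in\K}e^{-\ell_k}=e^{-\ell}(1+1/d)^d\le1 .
\end{equation}
For $g=\sum_{k\in\K}g_k\phi_k$, write $\|g\|_\ell=\sum_k\sqrt{\ell_k}\,|g_k|$. The assumptions on $\kappa$ imply that $S\subset\K$ and $\kappa\ge\sum_{k\in S}\ell_k\ge\log n$. We first bound the prior mass near $f_*$.

\begin{lemma}\label{lem:mass}
We have $\Pi(\|f-f_*\|_\infty\le n^{-2})\ge e^{-C\kappa}$.
\end{lemma}

\begin{proof}
Let $J_m=\max_{k\in S}k_m$, $J=\sum_mJ_m\le n$, and $u=1/\{8(2+\bar\alpha)nd\}$. Consider the event that $U_{1,m}\le u$ for all $m$ and that, whenever $J_m\ge1$,
\[
U_{1,m}\ge u/2,\qquad U_{j,m}\ge1-1/n\quad(2\le j\le J_m).
\]
Since $1-2^{-\alpha}\ge c\alpha$ and $1-(1-1/n)^\alpha\ge c\alpha/n$, its probability is at least
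\[
u^{\alpha d}(c\alpha/n)^J\ge e^{-C\ell(\alpha d+J)}.
\]
On this event, $w_k\ge\{u/(2e)\}^{|k|_0}$ for all $k\in S$. Conditionally on it, $\sum_mW_m$ has mean at most $u(J+d+\alpha d)\le1/8$. So with conditional probability at least $1/2$, we have $\sum_{k\ne0}w_k\le e^{1/4}-1<1/2$. In that case
\[
\Pi(\A=S\mid w)\ge\frac12\prod_{k\in S}\{u/(2e)\}^{|k|_0}.
\]
Hence $\Pi(\A=S)\ge e^{-C\kappa}$. Finally, $|\zeta_k-\lambda_k^*/\tau_k|\le n^{-4}$ with probability at least $2n^{-4}h(1+|\lambda_k^*|/\tau_k)$. The product of these bounds over $k\in S$ is at least $e^{-C\kappa}$. When all these events occur and $\A=S$, we have $\|f-f_*\|_\infty\le C|S|n^{-4}\le n^{-2}$.
\end{proof}

The next lemma is a one-sided restricted isometry bound. Its proof adapts Maurey's empirical method and the decomposition into levels used by \citet{rv}, \citet{bourgain} and \citet{haviv}. Weighted sparsity appears in \citet{rauhut}. Here the weights serve to remove the factor $\log|\K|$, which grows linearly in $d$.

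\begin{lemma}\label{lem:re}
With probability at least $1-n^{-2}$ over the design, every $g=\sum_{k\in\K}g_k\phi_k$ with $\|g\|_\ell\le\sqrt H\|g\|_2$ satisfies $\|g\|_n^2\ge\underline p\,\|g\|_2^2/100$.
\end{lemma}

\begin{proof}
Let $\mu$ be Lebesgue measure and $P_0$ the design law. Let $\mathcal T$ be the set of powers of two in $[1/2,B\sqrt H]$, so that $|\mathcal T|\le\log n$. For $t\in\mathcal T$, put $L_t=2048B^2H(\log n)/t^2$ and $b_t=2\sqrt H/L_t$, and define
\[
\mathcal G_t=\Bigl\{b_t\sum_{k\in\K}\sqrt{\ell_k}\,z_k\phi_k:\ z_k\in\mathbb Z,\ \sum_k\ell_k|z_k|\le L_t\Bigr\}.
\]
By \eqref{eq:kraft}, $|\mathcal G_t|\le e^{L_t}\prod_k(1+4e^{-\ell_k})\le e^{L_t+4}$. For any set $I$, we have $\E e^{-nP_n(I)}\le e^{-nP_0(I)/2}$. Since $L_t\ge2048\log n$, Markov's inequality and a union bound show that, with probability at least $1-n^{-2}$,
\begin{equation}\label{eq:net}
P_n\bigl(|g'|\ge\tfrac34t\bigr)\ge\frac{\underline p}2\,\mu\bigl(|g'|\ge\tfrac34t\bigr)-\frac{2L_t}{n}\qquad(t\in\mathcal T,\ g'\in\mathcal G_t).
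\end{equation}
Fix such a design, a level $t\in\mathcal T$, and $g$ with $\|g\|_2=1$ and $\|g\|_\ell\le\sqrt H$. We approximate $g$ by an element of $\mathcal G_t$.

The terms of $g$ with $\sqrt{\ell_k}>8B\sqrt H/t$ contribute at most $t/8$ in the supremum norm. For the other indices, let $Z_k$ be independent Poisson variables with means $|g_k|/(b_t\sqrt{\ell_k})$, and set
\[
g'=b_t\sum_k\sqrt{\ell_k}\,\mathrm{sgn}(g_k)Z_k\phi_k .
\]
For each $x$, $g'(x)$ is a compound Poisson variable with mean within $t/8$ of $g(x)$. Its variance is at most $v_t=B^2b_t\sqrt H=t^2/(1024\log n)$, and its jumps have size at most $8v_t/t$. By Bernstein's inequality,
\[
\Pr\{|g'(x)-g(x)|>t/4\}\le2\exp\{-3t^2/(512v_t)\}=2n^{-6}.
\]
Also $\E\sum_k\ell_kZ_k\le\sqrt H/b_t=L_t/2$, so $g'\in\mathcal G_t$ with probability at least $1/2$. Hence some $g'\in\mathcal G_t$ satisfies $|g'-g|\le t/4$ at every design point and outside a set of measure at most $n^{-2}$. From \eqref{eq:net},
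\begin{equation}\label{eq:level}
P_n(|g|\ge t/2)\ge\frac{\underline p}2\{\mu(|g|\ge t)-n^{-2}\}-\frac{2L_t}n .
\end{equation}
Because $\|g\|_\infty\le B\sqrt H$, we have pointwise
\[
\sum_{t\in\mathcal T}t^2\mathbf 1(|g|\ge t/2)\le\frac{16}3g^2,\qquad g^2\le\frac14+4\sum_{t\in\mathcal T}t^2\mathbf 1(|g|\ge t).
\]
Multiplying \eqref{eq:level} by $t^2$ and summing over $\mathcal T$ therefore gives
\[
\frac{16}3\|g\|_n^2\ge\frac{3\underline p}{32}-\frac{CH(\log n)^2}{n}.
\]
The last term tends to zero, and $9/512>1/100$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oracle}]
Fix a design that satisfies the conclusion of Lemma~\ref{lem:re} and $n\|f_0-f_*\|_n^2\le\varsigma^2\kappa$. The other designs are accounted for by the right side of \eqref{eq:oracle}. By Lemma~\ref{lem:mass}, Lemma~\ref{lem:red} applies. We work on the intersection of $\Omega$ with the event
\begin{equation}\label{eq:noise}
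|\langle\xi,\phi_k\rangle|\le B\sqrt{6n\ell_k}\qquad(k\in\K),
\end{equation}
which fails with probability at most $2\sum_{k\in\K}e^{-3\ell_k}\le2n^{-2}$. By \eqref{eq:tail}, $\Pi(\A\not\subset\K)\le e^{2\kappa-cn}$, so this set is negligible. We may thus assume that $f\in G$ and $\A\subset\K$.

\textit{Step 1: the error is controlled by a measure of complexity.} Define
\[
\mathcal C(f)=\sum_{k\in\K}\min\bigl\{\ell_k,\ \sqrt{n\ell_k}\,|\lambda_k|/\varsigma\bigr\},\qquad \Gamma=\mathcal C(f)+\kappa,\qquad g=f-f_* .
\]
We claim that, for a constant $A_0\ge1$,
\begin{equation}\label{eq:det}
\Gamma\le H/4\quad\Longrightarrow\quad \max\bigl\{n\|g\|_2^2,\ \theta_0|\langle\xi,g\rangle|\bigr\}\le A_0\varsigma^2\Gamma .
\end{equation}
The functional $\mathcal C$ is subadditive and $\mathcal C(f_*)\le\kappa$, so $\mathcal C(g)\le\Gamma$. Split the indices according to which term attains the minimum in $\mathcal C(g)$, and apply the Cauchy--Schwarz inequality to the first group. This gives
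\[
\|g\|_\ell\le\sqrt\Gamma\,\|g\|_2+\varsigma\Gamma/\sqrt n .
\]
Put $X=\sqrt n\|g\|_2/(\varsigma\sqrt\Gamma)$. By \eqref{eq:noise}, $\theta_0|\langle\xi,g\rangle|\le C\varsigma^2\Gamma(X+1)$. If $X\ge1$, then $\|g\|_\ell\le2\sqrt\Gamma\|g\|_2\le\sqrt H\|g\|_2$. Lemma~\ref{lem:re} and \eqref{eq:basic} then give $X^2\le C(X+1)$. Thus $X\le C$ in either case, which proves \eqref{eq:det}.

Since $\Lambda\kappa\le n^{1-\eta}$, \eqref{eq:det} and Lemma~\ref{lem:red}(c) reduce \eqref{eq:oracle} to showing that
\begin{equation}\label{eq:goal}
\mathcal C(f)\le C\Lambda\kappa
\end{equation}
for all $f\in G$ outside a bounded number of negligible sets.

\textit{Step 2: common scale, a bound on $N(w)$.} Let $N_0=M_0\kappa$, where $M_0$ is a large constant, and suppose that $N(w)\ge N_0$. Choose $z\in(0,1]$ with $\prod_m(1+zW_m)=N_0$. The numbers $z^{|k|_0}w_k/N_0$ form a probability distribution on $\mathbb N_0^d$, under which $|k|_0$ has mean
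\[
\sum_m\frac{zW_m}{1+zW_m}\le\sum_m\log(1+zW_m)=\log N_0 .
\]
By Markov's inequality, the indices with $|k|_0\le2\log N_0$ have total weight $\sum w_k\ge N_0/2$. By Chernoff's bound, at least $j=\lceil N_0/4\rceil$ of them are active, except with conditional probability $e^{-N_0/16}$.

Given such an active set $\A\subset\K$, select $j$ of these indices and call the resulting set $S'$. Then $\sum_{k\in S'}\ell_k\le C\kappa\ell\log n\le H$. By the Cauchy--Schwarz inequality, Lemma~\ref{lem:re} applies to every function in the span of $\{\phi_k\}_{k\in S'}$. Condition on the coefficients outside $S'$. The constraint $\|f-f_*\|_n\le C$ from \eqref{eq:basic} then confines $\lambda_{S'}$ to a ball of constant radius in $\mathbb R^j$. This ball has slab probability at most $h(0)^j(C/j)^{j/2}\le e^{-j}$. For large $M_0$, the set
\[
\{N(w)\ge N_0,\ \A\subset\K,\ \|f-f_*\|_n\le C\}
\]
is therefore negligible. We may now assume that $N(w)\le N_0$.

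\textit{Step 3: common scale, the active set.} When $N(w)\le N_0$, we have $\E(e^{|\A|}\mid w)\le e^{2N_0}$. Outside a negligible set, therefore, $|\A|\le3N_0$. Let $T=\sum_{k\in\A}|k|_0$. Note that
\[
\sum_k2^{|k|_0}w_k=\prod_m(1+2W_m)\le N_0^2,
\]
and that $\Pi(\A=S'\mid w)\le\prod_{k\in S'}w_k$ for every finite $S'$. Hence, for any $j>0$,
\[
\E\{2^T\mathbf 1(|\A|\le j)\mid w\}\le\sum_{i\le j}\frac{N_0^{2i}}{i!}\le eN_0^{2j}.
\]
It follows that, for a large constant $C$ and any nonrandom $j$,
\begin{equation}\label{eq:T}
\{N(w)\le N_0,\ |\A|\le j,\ T>C(j\log n+\kappa)\}\quad\text{is negligible}.
\end{equation}

We use \eqref{eq:T} twice. With $j=3N_0$, it gives $\mathcal C(f)\le\ell(|\A|+T)\le C\kappa\ell\log n$. Hence $\Gamma\le H/4$, and \eqref{eq:det} yields $\|f-f_*\|_2\le Cn^{-\eta/4}$. This bound confines each active coefficient to a fixed interval of length $2Cn^{-\eta/4}$. Given $\A$, it thus has prior probability at most $n^{-\eta|\A|/5}$. For a large constant $M_1$, the set
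\[
\{|\A|>M_1\kappa/\log n,\ \|f-f_*\|_2\le Cn^{-\eta/4}\}
\]
is therefore negligible. This proves the assertion about $|\A|$.

With $j=M_1\kappa/\log n$, \eqref{eq:T} now gives $T\le C\kappa$. We also have $T\le d|\A|$, so
\[
\mathcal C(f)\le C\kappa\,\ell\min\{1,d/\log n\}\le2C\kappa\min\{d,\ell\}.
\]
For the last inequality, note that $\ell\le2\log n$ if $d\le\log n$, and that $\ell\le2d$ otherwise. This proves \eqref{eq:goal} in case (i).

\textit{Step 4: decaying scales.} Put $\bar\ell=(1+d)\ell\le C\log n$, and define
\[
\delta=\varsigma\sqrt{\bar\ell/n},\qquad \mathcal N=\sum_k\min\{1,|\lambda_k|/\delta\}.
\]
Then $\mathcal C(f)\le\bar\ell\mathcal N$ and $c/n\le\delta\to0$. It suffices to show that $\mathcal N\le C\kappa$. Using $e^x\le1+2x$ on $[0,1]$ and $\tau(j)\le C(1+j)^{-\gamma}$, we obtain
\[
\E e^{\mathcal N}\le\exp\Bigl(2\sum_k\min\{1,\tau_k\E|\zeta_k|/\delta\}\Bigr)\le\exp(C\delta^{-d/\gamma})\le\exp(Cn^{1-\eta}).
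\]
Outside a negligible set, therefore, $\mathcal N\le Cn^{1-\eta}$. Then $\Gamma\le H/4$, and \eqref{eq:det} gives
\begin{equation}\label{eq:close}
\|f-f_*\|_2^2/\delta^2\le A_0(\mathcal N+\kappa).
\end{equation}

We claim that, for a sufficiently small constant $v\in(0,1/(2A_0)]$,
\begin{equation}\label{eq:mgf}
\E\exp\bigl\{2A_0v\mathcal N-v\|f-f_*\|_2^2/\delta^2\bigr\}\le1 .
\end{equation}
The exponential is the product of the factors
\[
\psi_k=\exp\bigl\{2A_0v\min(1,|\lambda_k|/\delta)-v(\lambda_k-\lambda_k^*)^2/\delta^2\bigr\},
\]
where $\lambda_k^*=0$ for $k\notin S$. These factors are independent given $w$. Let $D=2e\,h(0)\sqrt{\pi/v}$, and let $K$ be the least integer with $\tau(K)<D\delta$. Since $\delta\to0$, we have $K\ge1$.

If $|k|_\infty<K$, the slab density of $\lambda_k$ is at most $h(0)/(D\delta)$, so
\[
\E(\psi_k\mid w)\le1-w_k+w_k\,e\,h(0)\sqrt{\pi/v}/D=1-w_k/2 .
\]
If $2^iK\le|k|_\infty<2^{i+1}K$ with $i\ge0$, then $\tau_k\le C2^{-i\gamma}D\delta$ by (B4)(ii), so
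\[
\E(\psi_k\mid w)\le1+4A_0v\,w_k\tau_k\E|\zeta_k|/\delta\le1+C\sqrt v\,2^{-i\gamma}w_k ,
\]
where $C$ does not depend on $v$. We now use heredity. Let $N_K=\sum_{|k|_\infty<K}w_k$. The box $\{|k|_\infty<2^{i+1}K\}$ is a union of $2^{(i+1)d}$ translates of $\{|k|_\infty<K\}$. As $w_k$ is nonincreasing in each coordinate, each translate has weight at most $N_K$. By Fatou's lemma,
\[
\log\E\Bigl(\prod_k\psi_k\Bigm|w\Bigr)\le N_K\Bigl\{-\frac12+C\sqrt v\sum_{i\ge0}2^{(i+1)d-i\gamma}\Bigr\}.
\]
The series converges because $\gamma>d$. The right side is thus negative for small $v$, which proves \eqref{eq:mgf}.

Where \eqref{eq:close} holds and $\mathcal N>M_1\kappa$, the exponent in \eqref{eq:mgf} exceeds $A_0v(M_1-1)\kappa$. By Markov's inequality, that set is negligible for large $M_1$. This proves \eqref{eq:goal} in case (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

\begin{proof}
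Put $u=\varsigma^2\log n/n$, and let $N$ be the largest integer with $Nu\le\omega_{(N)}^{-2}$. Then $N\to\infty$ and $N^{2r+1}\le C/u$. We always have $1/u\le Cn^2$, and $1/u\le Cn$ if $\theta_0>0$ is fixed. Under either hypothesis, $N\le Cn^{1-2\eta}$ for some $\eta>0$.

Every term in the minimum \eqref{eq:rho} is at least $Nu$, and $\omega_{(N+1)}^{-2}<(N+1)u$. Hence $Nu\le\rho_n^2\le3Nu$. Let $S$ consist of the $N$ indices of smallest weight, with ties broken in favor of smaller $\sum_mk_m$. This set is hereditary.

(a) We may assume that $M_n\le\log n$. Let $f_*$ be the projection of $f_0$ onto the span of $\{\phi_k\}_{k\in S}$. Then $\|f_0-f_*\|_2^2\le2Nu$ and $|\lambda_k^*|\le1$. By \eqref{eq:lower}, $\pen(f_*)\le CN\log n$. Apply Theorem~\ref{thm:oracle} with $\kappa=M_nN\log n$. The last term of \eqref{eq:oracle} is at most $2\bar p/M_n$. Since $\Lambda\le d$, the resulting radius around $f_0$ is at most $C\sqrt{M_nNu}\le M_n\rho_n$.

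(b) For a constant $b\in(0,1]$, take $f_0=b\sqrt u\sum_{k\in S}\phi_k$, which belongs to $\mathcal E$. Apply Theorem~\ref{thm:oracle} with $f_*=0$, on the index set $\{0\}$, and $\kappa=2\bar pb^2N\log n$. This choice is admissible because $\pen(0)\le C\log n$ and $N\to\infty$. We have $\varsigma^2\kappa/n=2\bar p\|f_0\|_2^2$ and $\|f_0\|_\infty^2\le B^2N\|f_0\|_2^2$. By Chebyshev's inequality, the last term of \eqref{eq:oracle} is at most $CN/n$.

With expected posterior probability tending to one, therefore, $|\A|\le2M\bar pb^2N$. The constant $M$ does not depend on $b$, so we can choose $b$ to make this bound at most $N/2$. Then at least half of the indices in $S$ are inactive, and $\|f-f_0\|_2^2\ge b^2Nu/2\ge b^2\rho_n^2/6$.

(c) The proof of (a) applies with $\Lambda=\log n$, provided the slab term of $\pen(f_*)$ is at most $CN\log n$. For Student $h$, each summand is at most $C\log(2+1/\tau_k)\le C\log n$. For normal $h$, the slab term is at most
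\[
CN+C\sum_{k\in S}(\lambda_k^*/\tau_k)^2\le CN+C\max_{k\in S}(1+|k|_\infty)^{2(\gamma-\beta)}\le CN.
\]
Here we used $2(\gamma-\beta)\le d$ and the fact that, for these weights, $|k|_\infty^d\le N$ for all $k\in S$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}

\begin{proof}
(a) Let $N=\lceil n^{1/(2r+1)}\rceil$. Take $S$ as in the definition of $\mathcal H_d^r$, and let $f_*$ be the corresponding projection of $f_0$. Then $n\|f_0-f_*\|_2^2\le N$. By \eqref{eq:lower}, $\pen(f_*)\le C\ell(\alpha d+N\log n)$. Assume again that $M_n\le\log n$, and put $\kappa=M_n\ell(\alpha d+N\log n)$. The hypotheses give $\kappa\ell\le n^{1-\eta'}$ for some $\eta'>0$. The claim follows from Theorem~\ref{thm:oracle}, Markov's inequality and $\Lambda\le\ell$.

(b) With $c=1-\E e^{-\zeta_0^2}$, Markov's inequality gives
\[
\Pi(\|f\|_2^2\le d)\le e^d\,\E\prod_k(1-cw_k)\le e^d\,\E e^{-cN(w)}.
\]
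Put $Y=\sum_mU_{1,m}$. Since $1+u\ge2^u$ on $[0,1]$, we have $N(w)\ge2^Y$. Also $\E e^{-zU_{1,m}}\le Cz^{-\alpha}$ for $z>0$. Chernoff's bound with $z=d/(2\log_2d)$ gives $\Pi(Y\le2\log_2d)\le(C\log d/d)^{\alpha d}$. Outside this event, $e^{-cN(w)}\le e^{-cd^2}$. Hence, for a constant $C_3$,
\begin{equation}\label{eq:small}
\Pi(\|f\|_2^2\le d)\le(C_3\log d/d)^{\alpha d}.
\end{equation}

Now let $u=e^{1/\alpha}C_3\log d/d$. The event that $U_{1,m}\le u$ for all $m$ has probability $u^{\alpha d}$, which is $e^d$ times the right side of \eqref{eq:small}. Conditionally on it, $\E|\A|\le\{1+(1+\alpha)u\}^d\le d^C$. Choose $a\in(0,1]$ with $\E|\zeta_0|^a<\infty$. Since $(\sum_k|\lambda_k|)^a\le\sum_k|\lambda_k|^a$, Markov's inequality gives $\|f\|_\infty\le d^C$ with conditional probability at least $1/2$.

The event $|y|^2\le nd$ has probability at least $1-C/d$, uniformly over $\|f_0\|_2\le1$. On it, $Q(f)\le d^C$ for the functions just described, while $Q(f)\ge2b_\theta$ for every $f$. Therefore
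\[
\Pi(\|f\|_2^2\le d\mid\D)\le2e^{-d}d^{Cn}.
\]
This tends to zero, because $d/(n\log n)\to\infty$ implies $d/(n\log d)\to\infty$.

(c) Given the design, each GP posterior mean is an affine function of $y\in\mathbb R^n$. All these means therefore lie in a subspace $V\subset L^2$ that depends only on the design and has dimension at most $(n+1)n^p$. Let $\mathcal I=\{k\in\{0,1\}^d:|k|_0=q\}$, and let $P_V$ be the projection onto $V$. By Bessel's inequality,
\[
\sum_{k\in\mathcal I}\|P_V\phi_k\|_2^2\le\dim V\le|\mathcal I|/2 .
\]
So at least a third of these $\phi_k$ lie at distance at least $1/2$ from $V$. Averaging over the design, some $k\in\mathcal I$ has this property with probability at least $1/3$.

Let $f_0=2^{-qr}\phi_k$. For $N\ge2^q$, the hereditary set $\{k':k'\le k\}$ represents $f_0$ exactly. For $N<2^q$, we have $\|f_0\|_2\le N^{-r}$. Thus $f_0\in\mathcal H_d^r$. With probability at least $1/3$, every posterior mean is at distance at least $2^{-qr-1}$ from $f_0$. A Gaussian measure is symmetric about its mean, so it gives mass at most $1/2$ to an open ball that excludes the mean. The same bound holds for any mixture of these posteriors, and the claim follows.
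\end{proof}

\end{document}
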